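# OPTIMALITY OF COMPETITIVE PROGRAMS UNDER IRREVERSIBLE INVESTMENT

Claude

*Autonomous unpublished manuscript*

### A Characterization Without Regularity

In the one-good model with irreversible investment and changing technology and tastes, Mitra and Ray (1983) showed that optimal programs are competitive and efficient, and proved the converse for 'regular' programs. This paper characterizes optimality without regularity. Under their standing assumptions, a program is optimal if and only if it is approximately supported by finite-horizon price systems of a certain kind. Under uniform elasticity bounds, and with the marginal product and the share of consumption bounded away from zero, there is also a direct test: a program is optimal if and only if it is competitive and an explicit family of series diverges. The test differs from that of Cass. Without some restriction on tastes, no test based only on the technology, the program and its prices is possible.

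## 1. Introduction

This paper asks which competitive programs are optimal when installed capital cannot be consumed, and technology and tastes vary over time. The model is that of Mitra and Ray (1983), henceforth MR. So is the notion of a competitive program, which carries one price $p_t$ for new output and another, $r_t$, for the capital stock $x_t$.

MR prove that every optimal program is competitive and efficient (their Theorem 4.4). They prove the converse for *regular* programs, along which the ratio of investment to capital is eventually bounded away from zero (their Theorem 4.3). They point out that this characterization is incomplete, and they complete it only for certain stationary technologies. The gap between the two theorems contains every competitive program in which investment stops infinitely often.

Two strands of earlier work bear on the question. The first deals with efficiency. For reversible investment, and under curvature assumptions, Cass (1972) identified inefficiency with the convergence of the series of reciprocal prices. Benveniste and Gale (1975) and Mitra (1979) extended the criterion, which then takes the form $\sum a_t/(r_tx_t)$ for suitable weights $a_t$. Dognini (2026) gives a recent version for overlapping generations. Mitra (1978) obtained the corresponding test of efficiency for irreversible investment.

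The second strand links efficiency to optimality. With reversible investment, efficiency is equivalent to consumption-value-maximization [Cass and Yaari (1971)], and a competitive program is optimal exactly when it is efficient [Brock (1971); for related results see Mitra and Zilcha (1981) and Banerjee and Mitra (2010)]. A test of efficiency is then a test of optimality. MR's Examples 3.1 and 4.3 show that both equivalences fail under irreversibility. Other work on the irreversible model treats monotonicity, turnpike and sensitivity properties [Majumdar and Nermuth (1982), Mitra (1983)]. We know of no later result that supplies the missing test.

Our main result (Theorem 4.3) is such a test. For $\alpha>0$, consider the dates $T\ge t$ at which the capital installed after $t$ is worth at most $\alpha$. Let $m_t(\alpha)$ be the infimum of $r_Tx_T$ over these dates. Assume that the elasticity of the marginal product lies between positive bounds, and that the elasticity of marginal utility is bounded. Consider a program with positive stocks, along which the marginal product and the share of consumption in net output are bounded away from zero. It is optimal if and only if it is competitive and
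$$\sum_{t=0}^{\infty}\frac{r_tx_t}{m_t(\alpha)^2}=\infty\qquad\text{for every }\alpha>0. \tag{1.1}$$
If the value of investment stays away from zero, (1.1) reduces to $\sum 1/(r_tx_t)=\infty$. Example 4.1 shows that in general neither this classical series nor efficiency decides the matter.

Before deriving the test, we see in section 3 what can be said under MR's standing assumptions alone. Theorem 3.1 gives a necessary and sufficient price condition for optimality. It is less explicit than (1.1), because it ranges over auxiliary price systems. Theorem 3.2 shows why a direct test must restrict tastes. Section 5 removes regularity from MR's characterization for the stationary model.

## 2. Programs and prices

The standing assumptions are those of MR.

**(T)** For $t\ge0$, the net-output function $g_t:\mathbb R_+\to\mathbb R_+$ is strictly increasing, continuous and concave, and $0\le\delta_t\le1$.

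**(U)** For $t\ge1$, the utility function $u_t:\mathbb R_+\to\mathbb R$ is strictly increasing, continuous and concave.

Here $\delta_t$ is the fraction of capital that survives, and $f_t(y)=g_t(y)+\delta_ty$. A *feasible program* $\langle x,c\rangle$ starts from a given $x_0>0$ and satisfies
$$z_{t+1}=x_{t+1}-\delta_tx_t\ge0,\qquad c_{t+1}=g_t(x_t)-z_{t+1}\ge0,\qquad t\ge0.$$
The set $X$ of feasible stock sequences is convex, and compact in the product topology. Given $\langle x,c\rangle$, define for $x'\in X$
$$F_T(x')=\sum_{t=1}^T[u_t(c'_t)-u_t(c_t)].$$
Each $F_T$ is continuous and concave on $X$.

The program $\langle x,c\rangle$ is *optimal* if $\liminf_T F_T(x')\le0$ for all $x'\in X$. It is *efficient* if no feasible program has $c'_t\ge c_t$ for all $t$, with strict inequality for some $t$. It is *regular* if $x_t>0$ for all $t$ and $\liminf z_t/x_t>0$.

*Prices* always satisfy $r_0\ge0$ and $p_t\ge r_t\ge0$ for $t\ge1$. They define the profit function
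$$\pi_t(y)=p_{t+1}g_t(y)+r_{t+1}\delta_ty-r_ty,$$
and the producer's and consumer's *losses*
$$\ell_t(y)=\sup_{y'\ge0}\pi_t(y')-\pi_t(y),\qquad h_t(c)=\sup_{c'\ge0}[u_t(c')-p_tc']-[u_t(c)-p_tc].$$
A feasible program is *competitive in production* at given non-null prices if $\ell_t(x_t)=0$ and $(p_t-r_t)z_t=0$ for all $t$. It is *competitive* if also $h_t(c_t)=0$ for all $t$. It is *consumption-value-maximizing* at these prices if $\liminf_T\sum_1^Tp_t(c'_t-c_t)\le0$ for every feasible $\langle x',c'\rangle$.

The equalities defining $z_t$ and $c_t$ give, for any sequence of non-negative stocks,
$$p_tc_t=\pi_{t-1}(x_{t-1})+r_{t-1}x_{t-1}-r_tx_t-(p_t-r_t)z_t. \tag{2.1}$$
Let $\langle x,c\rangle$ be competitive in production, and write $e_t=r_t(x_t-x'_t)$. Then
$$p_t(c'_t-c_t)=e_t-e_{t-1}-\ell_{t-1}(x'_{t-1})-(p_t-r_t)z'_t. \tag{2.2}$$
Since $e_0=0$, every $x'\in X$ satisfies
$$\sum_{t=1}^Tp_t(c'_t-c_t)\le e_T-\sum_{t=0}^{T-1}\ell_t(x'_t). \tag{2.3}$$
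If $\langle x,c\rangle$ is competitive, we also have
$$F_T(x')=\sum_{t=1}^Tp_t(c'_t-c_t)-\sum_{t=1}^Th_t(c'_t). \tag{2.4}$$
So a competitive, consumption-value-maximizing program is optimal. By (2.3), this applies whenever $\liminf r_tx_t=0$.

Along a competitive program $p_t>0$, because $u_t$ is strictly increasing. The inequality $\pi_t(x_t+1)\le\pi_t(x_t)$ then gives
$$r_t>r_{t+1}\delta_t\ge0. \tag{2.5}$$

We use three results of MR, all valid under (T) and (U).

**(MR1)** [Theorem 4.2, with zero target stock.] A program that maximizes $\sum_1^Mu_t(c_t)$ is competitive up to date $M$ at some prices $(p_t)_1^M,(r_t)_0^M$ with $r_Mx_M=0$.

**(MR2)** [Theorem 4.3.] A regular, competitive and efficient program is optimal.

**(MR3)** [Theorem 4.4.] An optimal program is competitive and efficient.

## 3. Prices, efficiency and optimality: The general case

Only (T) and (U) are assumed in this section. The condition $\liminf r_tx_t=0$ says that competitive prices can be cut off at a distant date while leaving little value unaccounted for. It is sufficient for optimality but not necessary. It turns into an exact condition if the cut-off may be gradual and the support approximate.

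A *tapered price system of order $N$* consists of a date $M\ge N$, weights
$$1=w_1=\dots=w_N\ge w_{N+1}\ge\dots\ge w_M>0,$$
and prices $(p_t)_1^M,(r_t)_0^M$. Let $h^w_t$ be the consumer's loss with $w_tu_t$ in place of $u_t$. The *shortfall* of a feasible program in this system is
$$R(x)=\sum_{t=1}^M\big[h^w_t(c_t)+\ell_{t-1}(x_{t-1})+(p_t-r_t)z_t\big]+r_Mx_M\in[0,\infty].$$
Let $R_N(x)$ be its infimum over all systems of order $N$.

**Theorem 3.1.** *For every feasible program $\langle x,c\rangle$,*
$$\sup_{x'\in X}\ \liminf_{T\to\infty}F_T(x')=\sup_N R_N(x).$$
*In particular, the program is optimal if and only if there are tapered price systems of every order in which its shortfall is arbitrarily small.*

*Proof.* We combine (MR1) with a standard minimax argument. Fix $M$ and the weights. If $R(x)<\infty$, all the suprema in its definition are finite. By (2.1), $R(x')+\sum_1^Mw_tu_t(c'_t)$ then equals the sum of these suprema plus $r_0x_0$, for every $x'\in X$. Hence
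$$\sum_{t=1}^Mw_t[u_t(c'_t)-u_t(c_t)]=R(x)-R(x')\le R(x).$$
Let $\hat x$ maximize the left side. Applied to the utilities $w_tu_t$, (MR1) gives prices with $R(\hat x)=0$. Therefore
$$\min_{\text{prices}}R(x)=\max_{x'\in X}\sum_{t=1}^Mw_t[u_t(c'_t)-u_t(c_t)]. \tag{3.1}$$

Now fix $N$. The continuous functions $\min_{N\le T\le M}F_T$ are non-increasing in $M$, and $X$ is compact. This gives the first equality below. The minimax theorem for continuous concave–convex functions on compact convex sets [Sion (1958)] gives the second:
$$\sup_X\inf_{T\ge N}F_T=\inf_{M\ge N}\max_X\min_{N\le T\le M}F_T=\inf_\lambda\max_X\sum_T\lambda_TF_T.$$
Here $\lambda$ ranges over the finitely supported probability distributions on $\{N,N+1,\dots\}$.

The formula $w_t=\sum_{T\ge t}\lambda_T$ matches these distributions one-to-one with the weights of order $N$, and
$$\sum_T\lambda_TF_T(x')=\sum_tw_t[u_t(c'_t)-u_t(c_t)].$$
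By (3.1), $\sup_X\inf_{T\ge N}F_T=R_N(x)$. Take the supremum over $N$. ∎

Theorem 3.1 uses the utility functions themselves, and not only the prices they generate. The next result shows that this cannot be avoided. Given a program competitive in production, say that $\langle u_t\rangle$ *fits* if it satisfies (U) and makes the program competitive at the same prices.

**Theorem 3.2.** *Let $\langle x,c\rangle$ be competitive in production, with $p_t>0$ for all $t$.*

(a) *It is optimal for every fitting $\langle u_t\rangle$ if and only if it is consumption-value-maximizing.*

(b) *It is optimal for some fitting $\langle u_t\rangle$ if and only if it is efficient. The $u_t$ may then be taken smooth and strictly concave, with $u_t'(c_t)=p_t$.*

*Proof.* For (a), use (2.4) in one direction. In the other, take $u_t(c)=p_tc$, as in MR's Example 4.3.

For (b), optimality clearly implies efficiency. Suppose that the program is efficient. Call $N\ge1$ a *checkpoint* if $z_N>0$ or $z_{N+1}=0$. At least one of any two consecutive dates is a checkpoint. We claim that for a checkpoint $N$ and $x'\in X$,
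$$c'_t\ge c_t\text{ for all }t>N\quad\text{implies}\quad x'_N\ge x_N. \tag{3.2}$$
If $z_{N+1}=0$, this follows from $g_N(x'_N)\ge c'_{N+1}\ge c_{N+1}=g_N(x_N)$. Suppose instead that $z_N>0$ and $x'_N<x_N$. Choose $\lambda\in(0,1)$ with $\lambda(x_N-x'_N)\le z_N$. Follow $x$ before $N$, and $(1-\lambda)x+\lambda x'$ from $N$ on. This program is feasible. It raises consumption at $N$ and, by concavity, lowers it at no date. That contradicts efficiency, and proves (3.2).

Starting from any checkpoint $N_1$, we can now choose checkpoints $N_1<N_2<\cdots$ such that, for $x'\in X$,
$$c'_t\ge c_t-1/N_{j+1}\text{ for }N_j<t\le N_{j+1}\quad\text{implies}\quad e_{N_j}<1/j. \tag{3.3}$$
Indeed, if every candidate for $N_{j+1}$ had a counterexample, a limit point of the counterexamples would violate (3.2) at $N_j$.

Let $A_j>0$ be an upper bound on $X$ for $\sum_1^{N_{j+1}}p_t(c'_t-c_t)$. Put $b_t=1$ for $t\le N_1$, and $b_t=2A_jN_{j+1}^2/p_t$ for $N_j<t\le N_{j+1}$. The utilities
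$$u_t(c)=-(p_t/b_t)\exp[-b_t(c-c_t)]$$
fit, and $h_t(c_t-s)\ge p_tb_ts^2/2$ for $0\le s\le c_t$.

Take any $x'\in X$ and any $j$. If the premise of (3.3) holds, then $F_{N_j}(x')<1/j$ by (2.3) and (2.4). If it fails, then $h_t(c'_t)\ge A_j$ for some $t\le N_{j+1}$, and $F_{N_{j+1}}(x')\le0$ by (2.4). Hence $\liminf F_T(x')\le0$. ∎

*Remark.* An efficient program that is not consumption-value-maximizing is thus optimal for some tastes and not for others, at identical prices. Such programs exist: see MR's Example 3.1, or Example 4.1 below.

## 4. A direct test of optimality

A rival program can overtake a competitive one only by holding less capital. By (2.3), the value $e_T$ of its deficit must eventually exceed its accumulated losses by a fixed amount. When investment is reversible, the rival can carry a deficit of roughly constant value, at a cost of order $1/(r_tx_t)$ per period. This is the source of Cass's series.

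When investment pauses, the rival has no investment to cut, and its deficit depreciates along with the capital stock. It must therefore enter the pause with a deficit large enough to last to the end. [The need to plan for a whole interval of zero investment goes back to Arrow (1966).] The proportion of capital it must give up at date $t$ depends on the lowest value the stock reaches during the pause.

To make this precise, let $\langle x,c\rangle$ be competitive, with $x_t>0$ for all $t$. Positivity is automatic if every $\delta_t>0$. Put $v_t=r_tx_t$, which is positive by (2.5). For $T\ge t$, let $D_{t,T}=\delta_t\cdots\delta_{T-1}$, with $D_{t,t}=1$, and define
$$J_{t,T}=r_T(x_T-D_{t,T}x_t),\qquad m_t(\alpha)=\inf\{v_T:\ T\ge t,\ J_{t,T}\le\alpha\}.$$
Thus $J_{t,T}\in[0,v_T]$ is the value at $T$ of the capital installed after $t$. Since $J_{t,t}=0$, we have $\inf_sv_s\le m_t(\alpha)\le v_t$.

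The first condition is a curvature condition of the kind used by Mitra (1979). It allows affine technologies, for which $a_t=0$.

**(C.1)** There are $K\ge1$ and $a_t\in[0,1]$ such that, for $t\ge0$ and $0\le\phi\le1/K$,
$$K^{-1}a_tv_t\phi^2\le\ell_t((1-\phi)x_t)\le Ka_tv_t\phi^2.$$

Define
$$\Gamma(\alpha)=\sum_{t=0}^\infty\frac{a_tv_t}{m_t(\alpha)^2}.$$
If $\inf v_t=0$, every $m_t(\alpha)$ is zero, and we read this series and (1.1) as infinite. Note that $\Gamma$ is non-decreasing in $\alpha$.

We begin with sufficiency, which needs no restriction on tastes beyond (U).

**Theorem 4.1.** *Let $\langle x,c\rangle$ be competitive, with positive stocks, and let the left inequality of (C.1) hold. If $\Gamma(\alpha)=\infty$ for every $\alpha>0$, the program is consumption-value-maximizing, and hence optimal.*

*Proof.* The function $\phi\mapsto\ell_t((1-\phi)x_t)$ is convex and vanishes at $0$. So (C.1) implies
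$$\ell_t((1-\phi)x_t)\ge K^{-2}a_tv_t\phi^2,\qquad0\le\phi\le1. \tag{4.1}$$
Suppose that the program is not consumption-value-maximizing. Then there are $x'\in X$, $\alpha>0$ and $N$ such that $\sum_1^Tp_t(c'_t-c_t)\ge\alpha$ for all $T\ge N$. By (2.3), $v_t\ge e_t\ge\alpha$ for $t\ge N$. Hence $\inf v_t>0$, and $\phi_t=e_t/v_t\in(0,1]$ for $t\ge N$. Define
$$S_N=\alpha,\qquad S_{t+1}=S_t+K^{-2}a_tv_t\phi_t^2.$$
By (2.3) and (4.1), $e_T\ge S_T$ for $T\ge N$. We claim that
$$m_t(\alpha/2)\,\phi_t\ge S_{t+1}/2,\qquad t\ge N. \tag{4.2}$$

We must show that $v_T\phi_t\ge S_{t+1}/2$ whenever $T\ge t$ and $J_{t,T}\le\alpha/2$. For $T=t$, this follows from $S_{t+1}\le e_t+v_t\phi_t=2v_t\phi_t$. For $T>t$, irreversibility gives $x'_T\ge D_{t,T}(1-\phi_t)x_t$, so
$$S_T\le e_T\le J_{t,T}+\phi_tr_TD_{t,T}x_t\le S_T/2+\phi_tv_T.$$
Since $S_T\ge S_{t+1}$, (4.2) follows. Consequently, for $t\ge N$,
$$\frac{a_tv_t}{m_t(\alpha/2)^2}\le4K^2\,\frac{S_{t+1}-S_t}{S_{t+1}^2}\le4K^2\Big(\frac1{S_t}-\frac1{S_{t+1}}\Big).$$
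The right side telescopes, as in Cass (1972). The terms with $t<N$ are finite, so $\Gamma(\alpha/2)<\infty$, a contradiction. ∎

For the converse we bound the curvature of utility, but only around pauses. Say that date $t$ *opens a $\beta$-pause* if $J_{t,T}\le\beta$ for some $T>t$.

**(C.2)** There are $K\ge1$, $\beta>0$ and a date $N$ with $z_N>0$ such that the following holds. If $t\ge N$, and $t-1$ or $t$ opens a $\beta$-pause, then
$$h_t(c)\le K\,[p_t(c-c_t)]^2\min\Big\{\frac{a_{t-1}}{v_{t-1}},\frac{a_t}{v_t}\Big\} \tag{4.3}$$
for all $c\ge0$ with $p_t|c-c_t|\le\max\{v_{t-1},v_t\}/K$.

Both conditions survive an increase in $K$, so we use one constant for the two.

**Theorem 4.2.** *Let $\langle x,c\rangle$ be competitive, with positive stocks, and let (C.1) and (C.2) hold. If $\Gamma(\alpha_0)<\infty$ for some $\alpha_0>0$, the program is not optimal.*

*Proof.* We may assume $\alpha_0\le\beta$. Write $G=\Gamma(\alpha_0)$, $m_t=m_t(\alpha_0)$ and $v_*=\inf v_t>0$. Let
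$$\eta=u_N(c_N+1/p_N)-u_N(c_N),$$
which lies in $(0,1]$ because the program is competitive. Choose $\alpha\in(0,1]$ so small that
$$2\alpha\le\alpha_0,\qquad4K\alpha\le v_*,\qquad2\alpha x_N\le v_*z_N,\qquad36KG\alpha<\eta. \tag{4.4}$$
For $t\ge N$ put
$$B_t=\alpha+4K\alpha^2\sum_{s=N}^{t-1}\frac{a_sv_s}{m_s^2}.$$
This sequence is non-decreasing and lies in $[\alpha,2\alpha]$.

The rival will hold the largest stocks that are consistent with irreversibility and with a deficit worth at least $B_T$ at each $T\ge N$. Set $x'_t=x_t$ for $t<N$, and
$$x'_t=\inf\Big\{\frac{x_T-B_T/r_T}{D_{t,T}}:\ T\ge t,\ D_{t,T}>0\Big\},\qquad t\ge N. \tag{4.5}$$
Then
$$x'_t=\min\{x_t-B_t/r_t,\ x'_{t+1}/\delta_t\},\qquad t\ge N, \tag{4.6}$$
where the second entry is omitted if $\delta_t=0$. Write $\phi_t=e_t/v_t$ and $d_t=p_t(c'_t-c_t)$.

*Step 1: The size of the deficit.* We show that
$$e_t\ge B_t\quad\text{and}\quad\phi_t\le2\alpha/m_t\le1/(2K),\qquad t\ge N. \tag{4.7}$$
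The first inequality follows from (4.6), and the last from (4.4). Since $r_TD_{t,T}x_t=v_T-J_{t,T}$, the middle one follows from (4.5) once we know that
$$(1-2\alpha/m_t)(v_T-J_{t,T})\le v_T-2\alpha\qquad\text{for all }T\ge t.$$
If $J_{t,T}>\alpha_0$, the left side is at most $v_T-J_{t,T}\le v_T-2\alpha$. If $J_{t,T}\le\alpha_0$, then $m_t\le v_T$, and the left side is at most $(1-2\alpha/m_t)v_T\le v_T-2\alpha$.

Thus (4.7) holds, and in particular $x'_t>0$. By (C.1),
$$\ell_t(x'_t)\le Ka_tv_t\phi_t^2\le\min\{B_{t+1}-B_t,\ e_t\},\qquad t\ge N. \tag{4.8}$$

*Step 2: Investment.* We have $z'_N=z_N-\phi_Nx_N\ge0$ by (4.4) and (4.7). For $t\ge N$, (4.6) and Step 1 give $z'_{t+1}\ge0$.

Suppose that $t\ge N$ and $z_{t+1}=0$. Then $\delta_t>0$, because $x_{t+1}>0$. By (4.6) and (2.5),
$$\frac{x'_{t+1}}{\delta_t}\le x_t-\frac{B_{t+1}}{r_{t+1}\delta_t}\le x_t-\frac{B_t}{r_t}.$$
So (4.6) gives $z'_{t+1}=0$. Hence $z'_t=0$ whenever $z_t=0$, and $(p_t-r_t)z'_t=0$ at every date. Equation (2.2) becomes
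$$d_t=e_t-e_{t-1}-\ell_{t-1}(x'_{t-1}). \tag{4.9}$$

*Step 3: Consumption.* We have $d_t=0$ for $t<N$, and $d_N=e_N>0$. For $t\ge N$, (4.6) shows that $z'_{t+1}=0$ or $e_t=B_t$. In the first case $c'_{t+1}=g_t(x'_t)\ge0$. In the second, $d_{t+1}\ge B_{t+1}-B_t-\ell_t(x'_t)\ge0$. So $x'$ is feasible. By (4.7)–(4.9),
$$\sum_{t=1}^Td_t\ge B_T-(B_T-B_N)=\alpha,\qquad T\ge N. \tag{4.10}$$

*Step 4: Utility losses.* Consider first the dates $t\ge N$ to which (4.3) applies. By (4.7)–(4.9),
$$|d_t|\le2\max\{e_{t-1},e_t\}\le\max\{v_{t-1},v_t\}/K.$$
Therefore
$$h_t(c'_t)\le4K\,(a_{t-1}v_{t-1}\phi_{t-1}^2+a_tv_t\phi_t^2),$$
where $\phi_{N-1}=0$. By (4.7), these losses sum to at most $32KG\alpha^2$.

At every other date $t\ge N$, neither $t-1$ nor $t$ opens a $\beta$-pause. If $s\ge N$ does not open a $\beta$-pause, then $J_{s,T}>B_T$ for all $T>s$. In the infimum (4.5) defining $x'_s$, all terms with $T>s$ then exceed $x_s$, and so $e_s=B_s$.

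For the remaining dates $t>N$ it follows that $0\le d_t\le B_t-B_{t-1}$. Since $u_t$ is increasing, $h_t(c'_t)\le d_t$. These losses sum to at most $4KG\alpha^2$.

Finally, if (4.3) does not apply at $N$, then $d_N=\alpha$. Concavity gives $u_N(c'_N)-u_N(c_N)\ge\eta\alpha$, so $h_N(c'_N)\le(1-\eta)\alpha$.

Combining these bounds with (2.4), (4.10) and (4.4), we obtain
$$F_T(x')\ge\eta\alpha-36KG\alpha^2>0\qquad\text{for all }T\ge N.$$
So $\langle x,c\rangle$ is not optimal. ∎

**Corollary 4.1.** *Let $\langle x,c\rangle$ be competitive, with positive stocks and with positive investment at some date, and let (C.1) hold. It is consumption-value-maximizing if and only if $\Gamma(\alpha)=\infty$ for every $\alpha>0$.*

*Proof.* Apply Theorems 4.1 and 4.2 with the utilities $p_tc$. For these $h_t\equiv0$, so (C.2) holds. ∎

*Remark.* Suppose that $\liminf r_tz_t>0$. Since $J_{t,T}\ge r_Tz_T$ for $T>t$, no late date opens a $\beta$-pause when $\beta$ is small. Then (C.2) holds for any tastes, and under (C.1) the test is the classical $\sum a_t/v_t=\infty$.

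We now state the test under assumptions that do not involve prices.

**Theorem 4.3.** *Let $g_t$ and $u_t$ be twice continuously differentiable on $(0,\infty)$. Suppose that for some $k\ge1$, all $t$ and all $y,c>0$,*
$$\frac1k\le-\frac{yg_t''(y)}{g_t'(y)}\le k,\qquad-\frac{cu_t''(c)}{u_t'(c)}\le k.$$
*Let $\langle x,c\rangle$ be a feasible program with $x_t>0$, $g_t'(x_t)\ge1/k$ and $c_{t+1}\ge g_t(x_t)/k$ for all $t\ge0$. Then the following are equivalent:*

(a) *the program is optimal;*

(b) *it is competitive and consumption-value-maximizing;*

(c) *it is competitive and satisfies (1.1).*

*Proof.* We first show that any competitive prices for the program satisfy (C.1), and satisfy (4.3) at every date, with $a_t=1$ and $K=k^2(k+2)2^k$.

Profit maximization gives $r_t=p_{t+1}g_t'(x_t)+r_{t+1}\delta_t$. Since $r_{t+1}\delta_t\le p_{t+1}\le kp_{t+1}g_t'(x_t)$,
$$v_t/(k+1)\le p_{t+1}g_t'(x_t)x_t\le v_t. \tag{4.11}$$
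For $0\le\phi\le1/2$, Taylor's theorem gives
$$\ell_t((1-\phi)x_t)=\tfrac12p_{t+1}|g_t''(\xi)|\phi^2x_t^2$$
for some $\xi\in[x_t/2,x_t]$. The function $y^kg_t'(y)$ is non-decreasing, so $g_t'(x_t)\le g_t'(\xi)\le2^kg_t'(x_t)$. The elasticity bounds and (4.11) now yield
$$\frac{v_t\phi^2}{2k(k+1)}\le\ell_t((1-\phi)x_t)\le k2^kv_t\phi^2.$$
This verifies (C.1).

By (4.11) and concavity, $v_{t-1}\le(k+1)p_tg_{t-1}(x_{t-1})$. Also
$$v_t=r_t\delta_{t-1}x_{t-1}+r_tz_t\le v_{t-1}+p_tg_{t-1}(x_{t-1}).$$
Hence $n_t=\max\{v_{t-1},v_t\}\le k(k+2)p_tc_t$. If $p_t|c-c_t|\le n_t/K$, it follows that $|c-c_t|\le c_t/2$. Moreover $p_t=u_t'(c_t)$, and $|u_t''(\xi)|\le k2^{k+1}p_t/c_t$ for $\xi\ge c_t/2$. So
$$h_t(c)\le k2^k\,\frac{[p_t(c-c_t)]^2}{p_tc_t}\le K\,\frac{[p_t(c-c_t)]^2}{n_t},$$
which is (4.3).

Now (c) implies (b) by Theorem 4.1, and (b) implies (a) by (2.4). Suppose that (a) holds. The program is competitive by (MR3). If it invests at some date, Theorem 4.2 gives (c). If it never invests, (4.11) gives $v_{t+1}=r_{t+1}\delta_tx_t\le kv_t/(k+1)$. Then $\inf v_t=0$, and (c) holds again. ∎

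The lower bound on the marginal product is MR's assumption (T.4), required here only along the program being tested. No bound is placed on the stocks, on the rate of time preference, or on the length and frequency of pauses in investment.

**Example 4.1.** (*Neither efficiency nor Cass's series decides optimality*)

Let $g_t(y)=y^{1/4}$, $\delta_t=1/2$ and $x_0=1$. Put $T_j=3j^2$ for $j\ge1$. Let $x_t=1/2$ at the dates $T_j$, and $x_t=1$ otherwise. Then $(z_t,c_t)$ equals $(0,1)$ at $T_j$, equals $(3/4,\,2^{-1/4}-3/4)$ at $T_j+1$, and equals $(1/2,1/2)$ at all other dates. The program is feasible and is not regular.

It is efficient, by an argument that applies whenever investment stops infinitely often [see Mitra (1978)]. A dominating program would have $x'_t<x_t$ from some date on. This would force $c'_{T_j}\le g(x'_{T_j-1})<c_{T_j}$ for large $j$.

Fix $\sigma\in(0,1]$ and let $r_0=1$. At dates other than the $T_j$, put $p_t=r_t=r_{t-1}/f'(x_{t-1})$. Writing $P_j=r_{T_j-1}$, put
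$$r_{T_j}=P_j^\sigma,\qquad p_{T_j}=4P_j-2P_j^\sigma.$$
Let $\lambda=1/f'(1/2)>1$. Then $r_t\ge\lambda r_{t-1}$ except at the dates $T_j$. By induction $r_t\ge1$ for all $t$, and $P_j\ge\lambda^{6j-4}$. At every date $p_t\ge r_t$ and $r_{t-1}=p_tg'(x_{t-1})+r_t/2$. So the program is competitive for the utilities
$$u_t(c)=2p_t(c_tc)^{1/2},$$
and Theorem 4.3 applies.

For $T_j\le t<T_{j+1}$ we have $v_t\ge P_j^\sigma\lambda^{t-T_j}/2$. Hence $\sum1/v_t<\infty$ for every $\sigma$.

Now take $\alpha<1/4$ and $T>t$. If $T$ is not one of the $T_j$, then $J_{t,T}\ge r_Tz_T\ge1/2$. If $T=T_j$ and $t\le T-2$, then $J_{t,T}\ge r_Tz_{T-1}/2\ge1/4$. Finally, $J_{T_j-1,T_j}=0$. Thus $m_t(\alpha)=v_t$, except that $m_{T_j-1}(\alpha)=P_j^\sigma/2$. The series in (1.1) is therefore a convergent series plus
$$4\sum_jP_j^{1-2\sigma}.$$
Since the series is non-decreasing in $\alpha$, *the program is optimal if and only if $\sigma\le1/2$.*

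For $\sigma\le1/2$ we have an optimal program that is not regular, has $r_tx_t\to\infty$, and fails the classical test. For $\sigma>1/2$ the same program is competitive and efficient, but not optimal. In that case Theorem 3.2(b) makes it optimal for other smooth utilities with the same prices. So (C.2) cannot be deleted from Theorem 4.2.

## 5. Dispensing with regularity: The stationary case

Example 4.1 relies on changing tastes. Suppose now that $g_t=g$, $\delta_t=\delta\in(0,1)$ and $u_t=\rho^tu$. For differentiable $g$ and $u$, with $u$ strictly concave, $\rho\le1$ and $\rho f'(0+)>1$, MR's Theorem 5.1 characterizes optimal programs as competitive, efficient and regular. The last requirement is redundant. The reason is that the monotonicity which Majumdar and Nermuth (1982) established for optimal programs holds, from some date on, for all competitive programs.

**Theorem 5.1.** *In the stationary model, let $\rho>0$, let $g$ and $u$ be differentiable on $(0,\infty)$, let $u$ be strictly concave, and let $f'(y)\ge1$ for some $y>0$. Then a feasible program is optimal if and only if it is competitive and efficient.*

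*Proof (Necessity).* This is (MR3).

*(Sufficiency).* All stocks are positive, since $\delta>0$. Put $s_t=r_t/\rho^t$ and $C(s)=\sup\{c>0:u'(c)\ge s\}$, with $\sup\emptyset=0$.

If $z_{t+1}>0$, then $p_{t+1}=r_{t+1}$, so $c_{t+1}=C(s_{t+1})<g(x_t)$ and $u'(g(x_t))<s_{t+1}$. If $z_{t+1}=0$, then $p_{t+1}/\rho^{t+1}=u'(g(x_t))\ge s_{t+1}$, so $C(s_{t+1})\ge g(x_t)$. Using $r_t=p_{t+1}g'(x_t)+\delta r_{t+1}$, we obtain in both cases
$$s_t=\Phi(x_t,s_{t+1}),\qquad x_{t+1}=\Psi(x_t,s_{t+1}),$$
where
$$\Phi(y,s)=\rho\big[\max\{s,u'(g(y))\}g'(y)+\delta s\big],\qquad\Psi(y,s)=\delta y+\max\{0,g(y)-C(s)\}.$$
The function $\Phi$ is non-increasing in $y$ and strictly increasing in $s$. The function $\Psi$ is non-decreasing in both.

Suppose that $x_{t+1}\ge x_t$ and $s_{t+1}\ge s_t$ for some $t$. Then
$$\Phi(x_{t+1},s_{t+2})=s_{t+1}\ge s_t\ge\Phi(x_{t+1},s_{t+1}).$$
So $s_{t+2}\ge s_{t+1}$, and then $x_{t+2}\ge x_{t+1}$. By induction the stocks are non-decreasing from $t$ on. With the inequalities reversed, the same argument makes them non-increasing.

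The remaining possibility is that $(x_{t+1}-x_t)(s_{t+1}-s_t)<0$ for all $t$. If $x_t<x_{t+1}$ and $x_{t+2}<x_{t+1}$, then $s_{t+2}>s_{t+1}$. This gives
$$x_{t+2}=\Psi(x_{t+1},s_{t+2})\ge\Psi(x_t,s_{t+1})=x_{t+1},$$
a contradiction. The opposite change of direction is excluded in the same way. In every case, then, the stocks are eventually monotone.

If they are eventually non-decreasing, or converge to a positive limit, then $z_{t+1}/x_{t+1}=1-\delta x_t/x_{t+1}$ has lower limit at least $1-\delta$. The program is regular, and is optimal by (MR2). Otherwise $x_t\to0$. Then $r_t\ge r_{t+1}f'(x_t)\ge r_{t+1}$ for large $t$, so $r_tx_t\to0$. The program is optimal by (2.3) and (2.4). ∎
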